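# The Iteration Cost of an Unknown Noise Level in Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations an algorithm for convex stochastic composite optimization needs when the gradient noise level is unknown and the number of samples must stay within a sufficiently large constant factor of optimal at every noise level. The smoothness constant, a bound on the initial distance and the accuracy $\varepsilon$ are given, the dimension is unrestricted, and success is required with probability $2/3$. If only the variance is bounded, the best worst-case iteration complexity is $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$. The lower bound covers all randomized algorithms and all data-driven sampling rules, and a predetermined geometric schedule attains it. If the noise level is measured by a moment of known order $q>2$, a new adaptive sampling rule restores the order $\varepsilon^{-1/2}$, while every predetermined schedule still pays the logarithm.

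## 1. Introduction

Stochastic composite optimization minimizes the sum of a smooth function, observed through sampled gradients, and a known nonsmooth function. An algorithm for this problem has two costs. The number of iterations counts its sequential steps, and the number of samples counts its simulation effort.

Let $L$ be the smoothness constant, $R$ a bound on the initial distance to a solution, $\sigma$ the noise level and $\varepsilon$ the accuracy. Write
$$N=\sqrt{LR^2/\varepsilon},\qquad S=\sigma^2R^2/\varepsilon^2 .$$
When $\sigma$ is known, the Nesterov accelerated proximal gradient method (NAPG) with mini-batches needs $O(N)$ iterations and $O(N+S)$ samples (Lan 2012, Ghadimi and Lan 2016). Both orders are optimal (Nemirovski and Yudin 1983, Woodworth et al. 2018). The batch size, however, depends on $\sigma$.

A *deterministic sampling strategy* avoids this dependence by increasing the sample size along a fixed sequence, often a geometric one (Friedlander and Schmidt 2012, Lei and Shanbhag 2024). It may spend many iterations before its batches become large enough.

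*Adaptive sampling strategies* choose the sample size during the run (Byrd et al. 2012, Bollapragada et al. 2018). Zhu et al. (2025) combine such a strategy with NAPG. They state an iteration bound that does not involve the variance and, for strongly convex problems, a sample bound of optimal order. Their tests use the exact variance of the gradient estimator, which they replace heuristically by sample quantities in practice. Bollapragada and Gupta (2025) compute sample sizes from a variance bound. Ji and Lan (2026) use local variances that are given or estimated from extra batches. This raises the question: can a strategy that sees only samples be optimal in both costs at every noise level?

The lower bounds known to us do not settle this question. If only samples are counted and the domain is bounded, an unknown $\sigma$ costs just a constant factor (Kavis et al. 2019). The impossibility results of Carmon and Hinder (2024), Attia and Koren (2024) and Khaled and Jin (2024) also count only samples, and they require the distance $R$ to be unknown. The preprint arXiv:2612.34814 studies limits of adaptive batching for stochastic gradient descent over a class with a fixed noise bound.

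In this paper, we answer the question. One might expect that learning $\sigma$ adds a few iterations to $N$. We show that it multiplies $N$. Our contributions, all in the worst case over dimensions, are as follows.

1. We prove that every algorithm with sample complexity $O(N+S)$ at all noise levels needs $\Omega(NJ)$ iterations. For large $S$, the factor $J$ has order $\log(S/N)$ under a variance bound. Under a moment bound of order $q>2$, including bounded noise, it has order $\log(\log S/\log N)$. The hard instances are quadratics with additive i.i.d. noise.
2. We give a sampling rule for NAPG that matches this bound up to absolute constants, for every known $q\in[2,\infty]$ and every sufficiently large sample allowance. We also prove that deterministic strategies pay the full logarithm for every $q$. Thus adaptive sampling improves the worst-case order exactly when $q>2$.
3. We show that geometric batching is also optimal for strongly convex problems with finite variance and a large noise level. For convex problems and algorithms that are not told $\varepsilon$, we show that the loss is polynomial.

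Section 2 gives the model and the sampling rule. Section 3 states the main bounds, Section 4 treats strong convexity and unknown accuracy, and Section 5 concludes. The proofs are in Appendixes A and B.

## 2. Problem Formulation

We consider
$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\}. \tag{1}$$

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient, $h$ is proper, closed and convex, and Problem (1) has a solution $x^\star$ with $\|x_0-x^\star\|\le R$.

Fix $q\in[2,\infty]$. For a random vector $X$, let $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, which is the essential supremum of $\|X\|$ when $q=\infty$.

**Assumption 2.** For all $x$, the gradient sample $g(x,\xi)$ satisfies $\mathbb E[g(x,\xi)]=\nabla f(x)$ and $\|g(x,\xi)-\nabla f(x)\|_q\le\sigma$.

The case $q=2$ is the noise assumption in the sample complexity theorem of Zhu et al. (2025). Let $\mathcal P_q(\sigma)$ be the class of instances, in all dimensions, that satisfy both assumptions. Throughout, we assume $N\ge12$ and put
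$$\gamma=2-2/q\in[1,2].$$

An *algorithm* knows $d,h,x_0,L,R,\varepsilon$ and $q$, but not $\sigma$. In iteration $k\ge1$ it chooses a point $y_k$ and draws independent gradient samples there, one at a time. It stops after a finite number $K_k\ge1$ of samples and reports a point $x_k$. All these choices may depend measurably on past observations and on a random seed. The sampling strategy is *deterministic* if the sequence $\{K_k\}$ is fixed in advance. Let
$$\Gamma_k=K_1+\dots+K_k,\qquad \tau=\min\{k:F(x_k)-F(x^\star)\le\varepsilon\},$$
with $\tau=\Gamma_\tau=\infty$ if no such $k$ exists.

**Definition 1 (efficiency and iteration complexity).** Let $M\ge1$ and $B\ge2$. An algorithm is *$(M,B)$-efficient* if, for every $\sigma\ge0$ and every instance in $\mathcal P_q(\sigma)$,
$$\mathbb P\{\Gamma_\tau\le M+BS\}\ge 2/3 .$$
Its *iteration complexity* $I(\sigma)$ is the least $n$ such that $\mathbb P\{\tau\le n\}\ge2/3$ on every instance in $\mathcal P_q(\sigma)$.

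Optimal sample complexity corresponds to a constant $B$ and $M=BN$. A larger $M$ grants the algorithm free samples. The definition asks only that some reported point be accurate. The algorithm need not recognize that point, which makes the lower bounds stronger.

### 2.1. Adaptive Sampling Scheme

Algorithm 1 restarts NAPG in stages. Within a stage it draws samples in pairs and maintains a target batch size $Q$, based on a moving average of the squared differences within pairs. A pair receives weight about $1/Q$, and sampling at $y_k$ ends when the weights sum to one.

Each weight is fixed before its pair is drawn, so the estimator is unbiased although its sample size is random. Truncating the last weight to reach a prescribed total is a device from sequential estimation (Borisov and Konev 1977).

> **Algorithm 1.** NAPG with sequentially weighted sampling
>
> **Input:** $x_0,L,R,\varepsilon,q$; a window $W\ge n:=\lceil6N\rceil$; a growth factor $\beta\ge2$.
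>
> Set $v=L\varepsilon/(27n)$ and repeat the following stage.
>
> 1. Set $y_1\leftarrow x_0$ and $Q\leftarrow W/n$.
> 2. For $k=1,\dots,n$:
>    - Set $\hat\nabla_k\leftarrow0$ and $s\leftarrow1$. While $s>0$:
>      - set $\omega\leftarrow\min\{s,\ \max\{1/Q,\ n/W^\gamma\}\}$ and draw two samples $g,g'$ at $y_k$;
>      - set $\hat\nabla_k\leftarrow\hat\nabla_k+\omega(g+g')/2$ and $s\leftarrow s-\omega$;
>      - set $Q\leftarrow\big(WQ+W/n+\|g-g'\|^2/(2v)\big)/(W+1)$.
>    - Report $x_k=\operatorname{prox}_{h/L}(y_k-\hat\nabla_k/L)$ and set $y_{k+1}=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$.
> 3. Set $W\leftarrow\beta W^\gamma$.

We always have $Q\ge W/n$. For $q=2$ the weights therefore do not depend on the data, and Algorithm 1 is a deterministic geometric strategy.

## 3. Complexity Analysis

This section determines the best iteration complexity of an efficient algorithm. The answer is expressed through the recursion
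$$W_1=M,\qquad W_{j+1}=BW_j^{\gamma},\qquad J_q(M,B,S):=\min\{j\ge1:W_j^\gamma\ge S\}. \tag{2}$$
Taking logarithms in (2) gives, for $S\ge M$,
$$J_2=1+\Big\lceil\frac{\log(S/M)}{\log B}\Big\rceil,\qquad J_q=\log_\gamma\frac{\log S}{\log M}+O_q(1)\quad(q>2,\ B\le M). \tag{3}$$
Below, $c>0$ is an absolute constant and $C=2^{25}$. We have not optimized constants.

**Theorem 1 (Lower Bound).** *Let $q\in[2,\infty]$, $M\ge1$ and $B\ge2$. Every $(M,B)$-efficient algorithm satisfies, for all $\sigma\ge0$,*
$$I(\sigma)\ge c\,N\,J_q(M,B,S).$$
*This remains true if all instances are restricted to $h=0$, a quadratic $f$, additive noise, and dimension $O(N^3J_q^2)$.*

The mechanism is as follows. Suppose the data seen so far are consistent with a sample budget $T$. An efficient algorithm must solve the apparent problem within $T$ samples. By then it has probably missed an event of probability about $1/T$. Such an event can move the solution by a distance of order $R$ while raising $S$ only to order $T^\gamma$. Once the event is seen, order $N$ further iterations are needed. The argument then repeats with a budget of order $BT^\gamma$.

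Hiding a change of mean in a rare event goes back to Bahadur and Savage (1956), and Carmon and Hinder (2024) use it with two instances. The additional step here is to nest many such events and prove that work done for one level is useless for the next.

**Theorem 2 (Upper Bound).** *Let $q\in[2,\infty]$, $M\ge7CN$ and $B\ge2C$. Algorithm 1 with first window $M/C$ and growth factor $B/C$ is $(M,B)$-efficient. For all $\sigma\ge0$ it satisfies*
$$I(\sigma)\le371\,N\,J_q(M,B,S).$$

The proof also shows that the final point of the stage in which this guarantee is reached, and of every later stage, has expected error at most $\varepsilon/6$.

**Theorem 3 (Deterministic Sampling).** *Let $q\in[2,\infty]$, $M\ge1$ and $B\ge2$. Every $(M,B)$-efficient algorithm with a deterministic sampling strategy satisfies, for all $\sigma\ge0$,*
$$I(\sigma)\ge c\,N\,J_2(M,B,S).$$

Since $\mathcal P_q(\sigma)\subseteq\mathcal P_2(\sigma)$, Algorithm 1 run with $q=2$ attains this bound under the conditions of Theorem 2. Combining the three theorems with (3) gives the following.

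**Corollary 1.** *Fix $L,R,\sigma>0$, $q$ and $B\ge7C$, and let $M=BN$. As $\varepsilon\to0$, the least value of $I(\sigma)$ among $(M,B)$-efficient algorithms has the following order.*

| Sampling strategy | $q=2$ | $2<q\le\infty$ |
|---|---|---|
| Deterministic | $\varepsilon^{-1/2}\log(1/\varepsilon)$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| Adaptive | $\varepsilon^{-1/2}\log(1/\varepsilon)$ | $\varepsilon^{-1/2}$ |

By (3), the logarithms remain even if $M=\varepsilon^{-a}$ free samples are granted, for any fixed $a<2$.

These results limit how far the guarantees stated by Zhu et al. (2025) can be extended. They do not contradict statements that assume exact tests, or asymptotic statements for one fixed instance. They show that, under a variance bound alone, no way of evaluating the tests from samples keeps both complexities optimal uniformly in $\sigma$.

## 4. Strong Convexity and Unknown Accuracy

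We first restrict the class to $\mu$-strongly convex $f$, with $\mu$ known. Put $\kappa=L/\mu$, $\rho=\mu R^2/\varepsilon$ and $S_\mu=\sigma^2/(\mu\varepsilon)$. In Definition 1, replace $S$ by $S_\mu$.

**Theorem 4 (Strongly Convex Problems).** *Suppose that $\kappa\ge12$ and $\rho\ge11$.*

*(i) Every $(M,B)$-efficient algorithm satisfies $I(\sigma)\ge c\sqrt\kappa\,J_q(M,B,S_\mu)$ for all $\sigma\ge0$.*

*(ii) Restarted NAPG with a deterministic doubling strategy is $(C\sqrt\kappa\log\rho,\ C)$-efficient and satisfies $I(\sigma)\le C\sqrt\kappa\log(\rho+S_\mu)$ for all $\sigma\ge0$.*

Take $q=2$, the pair $(M,B)$ in part (ii), and $S_\mu\ge\max\{\rho,M^2\}$. Then both bounds have order $\sqrt\kappa\log S_\mu$, so no adaptive rule improves on doubling by more than a constant. With known $\sigma$, order $\sqrt\kappa\log\rho$ iterations suffice.

We now return to the convex class. The algorithm of Zhu et al. (2025) does not take $\varepsilon$ as an input. For algorithms with this feature, the loss is much larger.

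**Theorem 5 (Unknown Accuracy).** *Suppose that an algorithm is not given $\varepsilon$ and is $(BN,B)$-efficient for every $\varepsilon\le LR^2/144$. Then, for every such $\varepsilon$ and every $\sigma\ge0$,*
$$I(\sigma)\ge\frac cB\,S^{1/\gamma}.$$

For $q=2$ this bound has order $\varepsilon^{-2}$, the order of the sample complexity itself. Even for bounded noise it has order $\varepsilon^{-1}$.

## 5. Conclusions

We have determined, up to absolute constants, the iteration cost of sample efficiency in convex problems with unknown noise level and known accuracy. Under a variance bound, geometric batching is optimal. Under any higher moment bound, adaptive sampling reduces the logarithmic factor to a doubly logarithmic one, and no algorithm does better. We have not proved matching upper bounds for Theorem 5, or for Theorem 4 with $q>2$. The case of fixed dimension also remains open.

## Appendix A: Proofs in Section 3

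We begin with four auxiliary lemmas and then prove Theorems 1–3.

### A.1. Auxiliary Lemmas

The first lemma shows that constant factors in (2) change $J_q$ only by a constant factor.

**Lemma 1.** *For $M\ge1$, $B\ge2$ and $S\ge0$, we have $J_q(M,B,CS)\le53\,J_q(CM,CB,S)$.*

*Proof.* Let $W_j$ and $\bar W_j$ be the sequences (2) for $(M,B)$ and $(CM,CB)$. Since $B^{26}\ge CB$, we have $W_{j+26}\ge CBW_j^\gamma$. By induction, $W_{26j+1}\ge\bar W_j$ for all $j\ge1$. If $\bar W_j^\gamma\ge S$, then $W_{26j+27}\ge\bar W_{j+1}\ge CS$. Finally, $26j+27\le53j$. ∎

We next construct the hard objective, a variant of the tridiagonal quadratic of Nesterov (2004). For an integer $m\ge1$, define a symmetric tridiagonal matrix $A$, indexed by $0,\dots,m$, through
$$w^\top Aw=\frac L4\Big[\frac{w_0^2}{m^2}+\Big(\frac{w_0}{\sqrt m}-w_1\Big)^2+\sum_{i=1}^{m-1}(w_i-w_{i+1})^2\Big].$$
The bracket is at most $4\|w\|^2$. With $s=w_0/\sqrt m$, the Cauchy–Schwarz inequality gives
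$$w^\top Aw\ge\frac L{4m}\big[s^2+(s-w_i)^2\big]\ge\frac L{8m}w_i^2,\qquad1\le i\le m. \tag{4}$$
Together with $w^\top Aw\ge Lw_0^2/(4m^2)$, this yields
$$\frac{L}{12m^2}\mathbf I\preceq A\preceq L\mathbf I. \tag{5}$$
Let $a=(1,m^{-1/2},\dots,m^{-1/2})^\top$ and $\delta_0=(1,0,\dots,0)^\top$. Then $\|a\|^2=2$ and $Aa=L\delta_0/(4m^2)$.

Given integers $r,\bar n\ge1$, put $\ell=80\bar n(m+1)r$ and $d=(m+1)\ell$. Identify $\mathbb R^d$ with the $(m+1)\times\ell$ matrices under the Frobenius inner product. Regard $\mathbb R^r$, with basis $e_1,\dots,e_r$, as a coordinate subspace of $\mathbb R^\ell$. For an orthogonal map $\Psi$ of $\mathbb R^d$ and a unit vector $\vartheta\in\mathbb R^r$, define
$$X_\vartheta=8m\sqrt{\varepsilon/L}\;a\vartheta^\top,\qquad f_\vartheta(x)=\tfrac12\big\langle\Psi^\top x-X_\vartheta,\ A(\Psi^\top x-X_\vartheta)\big\rangle .$$
We take $h=0$ and $x_0=0$. For a random vector $\xi\in\mathbb R^r$, let
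$$g(x,\xi)=\Psi\big(A\Psi^\top x-b\,\delta_0\xi^\top\big),\qquad b=2\sqrt{L\varepsilon}/m. \tag{6}$$
If $\mathbb E\xi=\vartheta$, then (6) is unbiased for $\nabla f_\vartheta$ and has noise level $b\|\xi-\vartheta\|_q$. The minimum of $f_\vartheta$ is zero, and its minimizer has squared norm $128m^2\varepsilon/L$.

Unless stated otherwise, we take $m=\lfloor N/12\rfloor\ge N/24$. Then $\|x^\star\|^2\le\frac89R^2$ and $b\le48\varepsilon/R$. Hence Assumption 1 holds, and the value of $S$ for this instance is at most
$$2304\,\|\xi-\vartheta\|_q^2. \tag{7}$$

The next lemma says that samples drawn in the last $m$ iterations cannot be exploited. Let $E_k$ be the span of the vectors $\xi$ drawn in iterations $1,\dots,k$, with $E_k=\{0\}$ for $k\le0$. The proof reduces an arbitrary algorithm to a Krylov method with Gaussian starting vectors, in the spirit of Chewi et al. (2023).

**Lemma 2.** *Run any algorithm with the oracle (6), where $\xi$ has any distribution on $\mathbb R^r$ and $\Psi$ is an independent, uniformly distributed orthogonal map. With probability at least $0.9$,*
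$$f_\vartheta(x_k)\ge3\varepsilon\operatorname{dist}(\vartheta,E_{k-m})^2\quad\text{for all }k\le\bar n\text{ and all unit }\vartheta\in\mathbb R^r .$$

*Proof.* **Step 1: revealing $\Psi$ gradually.** Condition on the seed and on the whole sequence of vectors $\xi$. The first $\bar n$ iterations can then be reproduced by revealing $\Psi$ on a growing subspace $\mathcal V$, initially $\{0\}$, through two operations.

- *Backward step.* When the algorithm chooses $x=y_k$ or $x=x_k$, pick a unit vector $e\perp\Psi\mathcal V$ with $x\in\Psi\mathcal V+\mathbb Re$. Reveal $\Psi^\top e$ and add it to $\mathcal V$. This determines $\Psi^\top x$, which lies in the new $\mathcal V$.
- *Forward step.* For $X=A\Psi^\top y_k$, and for $X=\delta_0\xi^\top$ whenever $\xi$ is drawn, reveal $\Psi X$ and add $X$ to $\mathcal V$. This determines the samples (6).

The argument of each operation is determined by earlier answers, and $\dim\mathcal V\le3\bar n+r<d$. A uniform isometry, conditioned on the image or preimage of one vector, is uniform on the remaining orthogonal complements. By induction, given the past, $\Psi$ restricts to a uniform isometry from $\mathcal V^\perp$ to $(\Psi\mathcal V)^\perp$.

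In a backward step, $\Psi^\top e$ is therefore uniform on the unit sphere of $\mathcal V^\perp$. Take a fresh standard Gaussian matrix $z'$ and set
$$z=\Pi_{\mathcal V}z'+\|\Pi_{\mathcal V^\perp}z'\|\,\Psi^\top e,$$
where $\Pi$ denotes orthogonal projection. Given the past, $z$ is standard Gaussian, and almost surely the step replaces $\mathcal V$ by $\mathcal V+\mathbb Rz$. We obtain $2\bar n$ independent standard Gaussian matrices. Let $Z\subseteq\mathbb R^\ell$ be the span of all their rows.

**Step 2: one row per iteration.** Let $\mathcal W_k$ consist of the matrices whose row $i$ lies in $E_{k-i}+Z$ for each $0\le i\le m$. These spaces increase with $k$, and the Gaussian matrices lie in $\mathcal W_0$. Since $A$ is tridiagonal, $A\mathcal W_{k-1}\subseteq\mathcal W_k$. Also, $\delta_0\xi^\top\in\mathcal W_k$ if $\xi$ is drawn in iteration $k$.

By induction, $\Psi^\top y_k\in\mathcal W_{k-1}$, and $\mathcal V\subseteq\mathcal W_k$ at the end of iteration $k$. In particular, row $m$ of $\Psi^\top x_k$ lies in $E_{k-m}+Z$. Row $m$ of $X_\vartheta$ is $8\sqrt{m\varepsilon/L}\,\vartheta^\top$. Applying (4) with $i=m$ to each column gives
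$$f_\vartheta(x_k)\ge4\varepsilon\operatorname{dist}(\vartheta,E_{k-m}+Z)^2. \tag{8}$$

**Step 3: removing $Z$.** The subspace $Z$ is uniformly distributed and has dimension $2\bar n(m+1)$. Hence $\mathbb E\sum_{j\le r}\|\Pi_Ze_j\|^2=1/40$. By Markov's inequality, this sum is at most $1/4$ with probability at least $0.9$. On that event, $\operatorname{dist}(u,Z)^2\ge\frac34\|u\|^2$ for all $u\in\mathbb R^r$. Apply this to $u\in\vartheta-E_{k-m}$ and use (8). ∎

The remaining two lemmas concern one stage of Algorithm 1. Write $\tilde w_k=\hat\nabla_k-\nabla f(y_k)$. Lemma 3 is a standard estimate (Beck and Teboulle 2009, Ghadimi and Lan 2016), which we prove for completeness.

**Lemma 3.** *Suppose that Assumption 1 holds, and that each $\tilde w_k$ is square integrable with mean zero given the earlier iterations. Then the NAPG iterates satisfy*
$$\mathbb E[F(x_n)]-F(x^\star)\le\frac{2L\|x_0-x^\star\|^2}{n^2}+\frac1L\sum_{k=1}^n\mathbb E\|\tilde w_k\|^2 .$$

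*Proof.* Smoothness and convexity of $f$, together with $L(y_k-x_k)-\hat\nabla_k\in\partial h(x_k)$, give for every $z$
$$F(x_k)\le F(z)+\frac L2\big(\|y_k-z\|^2-\|x_k-z\|^2\big)+\langle\tilde w_k,z-x_k\rangle .$$
Let $t_k=(k+1)/2$ and take $z=(1-1/t_k)x_{k-1}+x^\star/t_k$. Put $s_0=x_0$ and $s_k=x_{k-1}+t_k(x_k-x_{k-1})$. Then $t_k(y_k-z)=s_{k-1}-x^\star$ and $t_k(x_k-z)=s_k-x^\star$.

Let $\bar x_k$ be the proximal step computed with the exact gradient. Both $z$ and $\bar x_k$ are determined by earlier iterations, and $\|\bar x_k-x_k\|\le\|\tilde w_k\|/L$. Hence $\mathbb E\langle\tilde w_k,z-x_k\rangle\le\mathbb E\|\tilde w_k\|^2/L$. With $\Delta_k=\mathbb E[F(x_k)]-F(x^\star)$, convexity of $F$ yields
$$t_k^2\Delta_k\le(t_k^2-t_k)\Delta_{k-1}+\frac L2\mathbb E\big[\|s_{k-1}-x^\star\|^2-\|s_k-x^\star\|^2\big]+\frac{t_k^2}L\mathbb E\|\tilde w_k\|^2 .$$
The first term on the right is absent for $k=1$. Use $t_k^2-t_k\le t_{k-1}^2$, sum over $k$, and divide by $t_n^2$. ∎

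Lemma 4 is the main property of the sampling rule. With a floor of only order $W$ samples, the rule is as safe against unseen noise as a fixed budget of $W^\gamma$ samples.

**Lemma 4.** *Suppose that Assumption 2 holds. In a stage with window $W\ge n$, each $\tilde w_k$ has mean zero given the earlier iterations. The number $P$ of pairs drawn and the errors satisfy*
$$P\le2W^\gamma,\qquad\mathbb EP\le2W+\frac{2n\sigma^2}v,\qquad\sum_{k=1}^n\mathbb E\|\tilde w_k\|^2\le\frac32nv+\frac{6n^2\sigma^2}{W^\gamma}.$$

*Proof.* Number the pairs of the stage by $t=1,\dots,P$, and let $\mathbb E_t$ denote expectation given everything before pair $t$. Put
$$Q_-=W/n\ge1,\qquad Q_+=W^\gamma/n,\qquad D_t=\|g_t-g_t'\|^2/(2v).$$
Let $Q_t$ be the value of $Q$ before pair $t$. Then $Q_t\ge Q_1=Q_-$ and
$$(W+1)Q_{t+1}=WQ_t+Q_-+D_t. \tag{9}$$
Let $u_t=\max\{1/Q_t,1/Q_+\}\le1$. The weight $\omega_t$ equals $u_t$, except that the last weight of an iteration may be smaller. Therefore
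$$\sum_{t\le P}1/Q_t\le\sum_{t\le P}u_t\le2n. \tag{10}$$

**Step 1: the sample size.** Since $u_t\ge1/Q_+$, inequality (10) gives $P\le2W^\gamma$. Summing (9) and using $Q_{P+1}\ge Q_1$ gives $\sum_{t\le P}Q_t\le PQ_-+\sum_{t\le P}D_t$. By Cauchy–Schwarz and (10),
$$P^2\le2n\Big(PQ_-+\sum_{t\le P}D_t\Big).$$
The event $\{t\le P\}$ is determined before pair $t$, and $\mathbb E_tD_t\le\sigma^2/v$. Thus $(\mathbb EP)^2\le\mathbb E[P^2]\le(2W+2n\sigma^2/v)\,\mathbb EP$, which is the second claim.

**Step 2: reduction of the variance.** The weights are predictable, sum to one in each iteration, and are bounded in number. So $\tilde w_k$ is a sum of martingale differences and has conditional mean zero. The average of pair $t$ has conditional variance $(v/2)\mathbb E_tD_t$. Using $\omega_t^2\le u_t^2\le Q_t^{-2}+u_t/Q_+$, we get
$$\sum_k\mathbb E\|\tilde w_k\|^2\le\frac v2\,\mathbb E\sum_{t\le P}\Big(\frac{D_t}{Q_t^2}+\frac{u_tD_t}{Q_+}\Big). \tag{11}$$
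We may assume $\sigma>0$. Put $\Lambda=2\sigma^2/(vQ_+)$. By (10), the terms $u_tD_t/Q_+$ have expected sum at most $\Lambda n$. We split the terms $D_t/Q_t^2$ according to whether $D_t$ exceeds $\theta=\Lambda WQ_-$.

**Step 3: large terms.** Conditionally on the past,
$$\|D_t\|_{q/2}\le2\sigma^2/v=\Lambda W^{1-2/q}Q_- .$$
For $q<\infty$, this gives
$$\mathbb E_t\big[D_t\mathbb I_{\{D_t>\theta\}}\big]\le(\Lambda W^{1-2/q}Q_-)^{q/2}\,\theta^{1-q/2}=\Lambda Q_- .$$
For $q=\infty$ the left side is zero. Since $Q_t^2\ge Q_-Q_t$, inequality (10) bounds the expected sum of the large terms by $2\Lambda n$.

**Step 4: small terms.** Let $\eta_t=D_t/(WQ_t)$. By (9),
$$\frac1{Q_{t+1}}\le\frac{1+1/W}{Q_t(1+\eta_t)}\le\frac1{Q_t(1+\eta_t)}+\frac1{WQ_t}.$$
Rearranging and summing gives
$$\sum_{t\le P}\frac{W\eta_t}{(1+\eta_t)Q_t}\le\sum_{t\le P}\Big(\frac W{Q_t}-\frac W{Q_{t+1}}+\frac1{Q_t}\Big)\le3n .$$
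Now $D_t/Q_t^2=W\eta_t/Q_t$, and $D_t\le\theta$ implies $\eta_t\le\Lambda$. So the small terms sum to at most $3(1+\Lambda)n$.

Altogether, the expectation in (11) is at most $3n+6\Lambda n$. Since $\Lambda v=2n\sigma^2/W^\gamma$, the last claim follows. ∎

### A.2. Proof of Theorem 1

**Step 1: nested instances.** Define
$$T_1=CM,\qquad T_{j+1}=CBT_j^\gamma,\qquad p_1=1,\qquad p_{j+1}=\frac1{15T_j},$$
and let $J=J_q(CM,CB,S/C)$. Use the oracle (6) with $r=J$ and $\bar n=mJ$. For $1\le j\le J$, instance $j$ has
$$\xi^{(j)}=e_1+\sum_{i=2}^j\frac{\mathbb I_{\{U\le p_i\}}}{p_i}(e_i-e_{i-1}),\qquad U\sim\mathrm{Uniform}(0,1).$$
Its mean is $e_j$, so the objective is $f_{e_j}$. For $0<p\le1$,
$$\big\|p^{-1}\mathbb I_{\{U\le p\}}-1\big\|_q\le2p^{-\gamma/2}. \tag{12}$$
Since $p_{i+1}\le p_i/4$, the triangle inequality gives $\|\xi^{(j)}-e_j\|_q^2\le32p_j^{-\gamma}$.

Let $S_j$ be the value of $S$ for instance $j$. Then $S_1=0$, and for $j\ge2$, inequality (7) gives
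$$S_j\le2304\cdot32\cdot15^2\,T_{j-1}^\gamma\le\tfrac C2T_{j-1}^\gamma .$$
It follows that $M+BS_j\le T_j$ for every $j$. By the definition of $J$, we also have $S_j\le S$ for $j\le J$, so all these instances lie in $\mathcal P_q(\sigma)$.

**Step 2: coupling.** Draw $\Psi$ uniformly. Run the algorithm on all $J$ instances with the same $\Psi$, the same seed and the same sequence $U_1,U_2,\dots$, where $U_t$ generates the $t$-th sample. Runs $j$ and $J$ agree until the first sample with $U_t\le p_{j+1}$.

Let $\tau_j$ be the hitting time $\tau$ in run $j$. For $j<J$, let $\mathcal A_j$ be the event that run $j$ has $\Gamma_{\tau_j}\le T_j$ and that $U_t>p_{j+1}$ for all $t\le T_j$. Efficiency and a union bound give
$$\mathbb P(\mathcal A_j)\ge\tfrac23-\tfrac1{15}=0.6 .$$
Let $Y$ count the events $\mathcal A_j$ that occur. Since $Y\le J-1$ and $\mathbb EY\ge0.6(J-1)$,
$$\mathbb P\{Y\ge(J-1)/5\}\ge1/2. \tag{13}$$

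**Step 3: each event costs $m$ iterations.** From now on, $x_k$ and $E_k$ refer to run $J$. Let $k_j$ be the iteration in which this run first draws a sample with $U_t\le p_j$. Then $1=k_1\le\dots\le k_J$, and $E_k\perp e_j$ for $k<k_j$. On the event of Lemma 2,
$$k\le\bar n\ \text{ and }\ f_{e_j}(x_k)\le\varepsilon\quad\Longrightarrow\quad k\ge k_j+m. \tag{14}$$
We claim that $\tau_J>m(Y+1)$ on this event. The claim is clear if $\tau_J>\bar n=mJ$. Otherwise, (14) gives $k_J+m\le\tau_J\le\bar n$.

On $\mathcal A_j$, runs $j$ and $J$ agree through iteration $\tau_j$. Hence $f_{e_j}(x_{\tau_j})\le\varepsilon$ and $\tau_j<k_{j+1}\le\bar n$. By (14), $k_{j+1}>k_j+m$. Summing over the events that occur gives $k_J\ge1+mY$, which proves the claim.

Lemma 2 and (13) now give $\mathbb P\{\tau_J>mJ/5\}\ge0.4$. By averaging, the same inequality holds for some fixed $\Psi$. Therefore $I(\sigma)>mJ/5$. Finally, $m\ge N/24$, and Lemma 1 gives $J\ge J_q(M,B,S)/53$. The dimension is $80m(m+1)^2J^2$, and $J\le J_q(M,B,S)$. ∎

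### A.3. Proof of Theorem 2

We have $6N\le n\le7N$, so the first window $M/C$ is at least $n$. Put $\hat S=5292\,S$. By Lemmas 3 and 4, a stage with window $W$ ends with expected error at most
$$\frac{2LR^2}{n^2}+\frac{3nv}{2L}+\frac{6n^2\sigma^2}{LW^\gamma}\le\frac\varepsilon{18}\Big(2+\frac{\hat S}{W^\gamma}\Big). \tag{15}$$
By Lemma 4, the stage never uses more than $4W^\gamma$ samples, and it uses at most $4W+\hat S$ in expectation.

Let $j^\star$ be the first stage whose window $W_\star$ satisfies $W_\star^\gamma\ge\hat S$. Either $j^\star=1$ or the previous window $W$ has $W^\gamma<\hat S$. Hence $W_\star\le(M+B\hat S)/C$. The values $W^\gamma$ at least double between stages, so the earlier stages use at most $8\hat S$ samples in total.

By (15) and Markov's inequality, stage $j^\star$ ends at an $\varepsilon$-optimal point with probability at least $5/6$. With probability at least $5/6$, it uses at most $24W_\star+6\hat S$ samples. Thus, with probability at least $2/3$, we have $\tau\le nj^\star$ and
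$$\Gamma_\tau\le\frac{24}C(M+B\hat S)+14\hat S\le M+BS .$$
Lemma 1 gives $j^\star\le J_q(M/C,B/C,CS)\le53\,J_q(M,B,S)$. Since $n\le7N$, the theorem follows. ∎

### A.4. Proof of Theorem 3

Let $T_0=0$, $T_1=CM$, $T_{j+1}=CBT_j$ for $j\ge1$, and $J=J_2(CM,CB,S/C)$. Put $r_1=1$ and $r_j=\lceil2T_{j-1}\rceil$ for $j\ge2$. Use the oracle (6) with $r=r_J$ and $\bar n\ge\max\{T_J,mJ\}$, so that all instances have the same dimension.

In instance $j$, let $\xi=\sqrt{r_j}\,e_i$, with $i$ uniform on $\{1,\dots,r_j\}$. Its mean $\vartheta_j$ is a unit vector, and $\|\xi-\vartheta_j\|^2=r_j-1$ always. By (7), $S_j\le4608\,T_{j-1}$ for every $q$. As before, $M+BS_j\le T_j$, and $S_j\le S$ for $j\le J$.

The numbers $k_j=\min\{k:\Gamma_k>T_{j-1}\}$ are deterministic, and $k_1=1$. For $k<k_j$, at most half of the $r_j$ coordinates have been drawn. Hence $\operatorname{dist}(\vartheta_j,E_k)^2\ge1/2$. By Lemma 2, with probability at least $0.9$ the run on instance $j$ satisfies
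$$\tau\le\bar n\quad\Longrightarrow\quad\tau\ge k_j+m. \tag{16}$$
By efficiency, $\tau\le\Gamma_\tau\le T_j\le\bar n$ with probability at least $2/3$. These two events intersect, so $\Gamma_{k_j+m}\le T_j$. This means $k_{j+1}>k_j+m$.

Consequently $k_J\ge1+(J-1)m$. Applying (16) to instance $J$ gives $\tau>mJ$ with probability at least $0.9$. Fix $\Psi$ by averaging and apply Lemma 1. ∎

## Appendix B: Proofs in Section 4

### B.1. Proof of Theorem 4

(i) Take $m=\lfloor\sqrt{\kappa/12}\rfloor$, so that $\kappa/48\le m^2\le\kappa/12$. By (5), $f_\vartheta$ is $\mu$-strongly convex. Moreover,
$$\|x^\star\|^2=128m^2\varepsilon/L\le11\varepsilon/\mu\le R^2,\qquad b^2\le192\mu\varepsilon .$$
So (7) holds with $S_\mu$ in place of $S$. The proof of Theorem 1 then applies and gives $I(\sigma)>mJ_q(M,B,S_\mu)/265$.

(ii) Let $n=\lceil4\sqrt\kappa\rceil\le5\sqrt\kappa$ and $i_0=\lceil\log_4(6\rho)\rceil$. Run $i=1,2,\dots$ consists of $n$ iterations of NAPG, started at the final point of the previous run. Each iteration averages $K^{(i)}=2^{\max\{i-i_0,0\}}$ samples.

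Let $\Delta^{(i)}$ be the expected error after run $i$, and set $\Delta^{(0)}=\mu R^2/2$. By strong convexity, the starting point of run $i$ has expected squared distance at most $2\Delta^{(i-1)}/\mu$ from $x^\star$. The estimate of Lemma 3, applied conditionally on that point, gives
$$\Delta^{(i)}\le\frac14\Delta^{(i-1)}+\frac{25\,\varepsilon S_\mu}{nK^{(i)}} .$$
Since $K^{(i-1)}\ge K^{(i)}/2$, induction yields
$$\Delta^{(i)}\le4^{-i}\Delta^{(0)}+\frac{50\,\varepsilon S_\mu}{nK^{(i)}} .$$
Take the first $i\ge i_0$ with $nK^{(i)}\ge200S_\mu$. Then $\Delta^{(i)}\le\varepsilon/12+\varepsilon/4=\varepsilon/3$, so the final point is $\varepsilon$-optimal with probability at least $2/3$. The runs up to this one use at most $ni_0+800S_\mu$ samples and at most $n\big(i_0+\log_2(1+400S_\mu)\big)$ iterations. ∎

### B.2. Proof of Theorem 5

Let $n=\lfloor(S/1024)^{1/\gamma}/(120B)\rfloor$. It suffices to prove $I(\sigma)>n$, and we may assume $n\ge1$.

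Build the noiseless instance $f_{e_1}$ for the accuracy $\varepsilon'=LR^2/(144n^2)$, with $r=1$ and $m=\bar n=n$. Append coordinates $x'\in\mathbb R^{10n}$ and add $\frac\lambda2\|x'\|^2$ to the objective, where $\lambda=48\varepsilon/R^2\le L$. The appended block can be simulated without oracle calls, so Lemma 2 still applies.

With probability at least $0.9$, none of $x_1,\dots,x_n$ is $\varepsilon'$-optimal. Efficiency at accuracy $\varepsilon'$ then implies
$$\mathbb P\{\Gamma_n\le12Bn\}\ge\tfrac23-0.1 .$$

Let $p=1/(120Bn)$. Choose a basis vector $e'$ of $\mathbb R^{10n}$ uniformly, and subtract $p^{-1}\mathbb I_{\{U\le p\}}\lambda Re'/3$ from each gradient sample. The appended term of the objective becomes $\frac\lambda2\|x'-Re'/3\|^2$. The new minimizer has squared norm at most $\frac89R^2+\frac19R^2=R^2$. By (12), the noise level is at most $32p^{-\gamma/2}\varepsilon/R\le\sigma$. So the perturbed instance lies in $\mathcal P_q(\sigma)$.

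The rare event occurs among the first $12Bn$ samples with probability at most $0.1$. Hence the perturbed and noiseless runs agree for $n$ iterations with probability at least $\frac23-0.2$.

An $\varepsilon$-optimal point satisfies $\|x'-Re'/3\|\le R/\sqrt{24}$, and these balls are disjoint for different $e'$. The noiseless run is independent of $e'$. Its first $n$ points therefore meet the correct ball with probability at most $0.1$.

It follows that $\mathbb P\{\tau>n\}\ge\frac23-0.3>\frac13$ on the perturbed instance. Fixing $\Psi$ and $e'$ by averaging completes the proof. ∎

## References

Attia A, Koren T (2024) How free is parameter-free stochastic optimization? *ICML*.

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27(4).

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2(1).

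Bollapragada R, Byrd R, Nocedal J (2018) Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.* 28(4).

Bollapragada R, Gupta S (2025) On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation. arXiv:2507.14479.

Borisov VZ, Konev VV (1977) On sequential estimation of parameters in discrete-time processes. *Autom. Remote Control* 38.

Byrd RH, Chin GM, Nocedal J, Wu Y (2012) Sample size selection in optimization methods for machine learning. *Math. Programming* 134.

Carmon Y, Hinder O (2024) The price of adaptivity in stochastic convex optimization. *COLT*. arXiv:2402.10898.

Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S (2023) Query lower bounds for log-concave sampling. *FOCS*.

Friedlander MP, Schmidt M (2012) Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34(3).

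Ghadimi S, Lan G (2016) Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Programming* 156.

Ji Y, Lan G (2026) Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.

Kavis A, Levy KY, Bach F, Cevher V (2019) UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*.

Khaled A, Jin C (2024) Tuning-free stochastic optimization. *ICML*.

Lan G (2012) An optimal method for stochastic composite optimization. *Math. Programming* 133.

Lei J, Shanbhag UV (2024) Variance-reduced accelerated first-order methods: Central limit theorems and confidence statements. *Math. Oper. Res.*

Minimax limits of adaptive averaging and batching in SGD (2026) arXiv:2612.34814.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley).

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

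Woodworth B, Wang J, Smith A, McMahan B, Srebro N (2018) Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.

Zhu D, Huang W, Chen C (2025) Boosting accelerated proximal gradient method with adaptive sampling for stochastic composite optimization. arXiv:2507.18277.
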